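\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\VF}{\mathrm{VF}}
\newcommand{\VACSP}{\mathrm{VACSP}}
\newcommand{\GapNC}{\mathrm{GapNC}^1}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\Imp}{\mathit{Implies}}
\newcommand{\XOR}{\mathit{XOR}}
\newcommand{\EQ}{\mathit{EQ}}
\newcommand{\OR}{\mathit{OR}}
\newcommand{\NAND}{\mathit{NAND}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

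\begin{document}

\begin{center}
{\Large\bf Which Polynomials Are Counted by Acyclic Boolean Constraints?\\[1mm]
A Dichotomy for Finite Complex-Weighted Constraint Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let the entries of the unary constraints of an acyclic Boolean counting
constraint satisfaction problem (\#ACSP) be complex numbers or indeterminates.
We ask which polynomials occur exactly as the value of an instance, and we
answer this for every finite set $\FF$ of complex-weighted constraints. If all
members of $\FF$ are products of unary constraints, equalities, and
disequalities, then even $X_1+X_2+X_3$ does not occur. Otherwise, every
polynomial occurs, and instances of polynomial size capture precisely the class
$\VF$ of families with polynomial-size arithmetic formulas. We also show that,
over every field of characteristic other than $2$, the multivariate
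independence polynomial of the complete binary tree is $\VF$-complete under
p-projections. On paths, by a theorem of Allender and Wang, it is not even
universal. Both results rest on a new normal form: over any commutative ring,
every formula can be rewritten, with a polynomial increase in size, as the
difference of two formulas whose only operations are multiplication and
adding~$1$.

\medskip\noindent
{\bf Key words:} \#ACSP, acyclic hypergraph, arithmetic formula, dichotomy,
independence polynomial, successor term, algebraic branching program
\end{abstract}

\section{Background and an Overview of the Results}

We first recall what is known about acyclic counting problems and about
computation with two states. We then state our results.

\subsection{Acyclic Counting Problems and Their Polynomials}

An instance $I$ of a weighted Boolean \#CSP asks for the sum $\cnt(I)$, over
all assignments, of the product of the values of its constraints.
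Yamakami~\cite{Yam24} initiated the classification of these problems on acyclic
constraint hypergraphs, with complex weights and with all unary constraints
available for free. His easy case is the set $\ED$ of products of unary
constraints, binary equalities, and binary disequalities.

For finite constraint sets, logarithmic-space reductions are too coarse to show
what lies beyond $\ED$. Acyclic instances of bounded arity have bounded
treewidth, and on such structures the solutions of a monadic second-order
formula can be counted by cardinality in logarithmic space~\cite{EJT10}. In
particular, $\#\mathrm{ACSP}(\OR_2,\XOR,[1,-1])$ is computable in logarithmic
space. The $\#\mathrm{LOGCFL}$-hardness stated for this problem in
\cite[Proposition~4.2]{Yam24} would therefore imply
$\mathrm{L}=\mathrm{LOGCFL}$. We use none of the hardness statements of that
paper.

Its free unary constraints suggest a finer question. If their entries may be
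indeterminates, then $\cnt(I)$ is a polynomial. {\em Which polynomials arise in
this way from a given constraint set, and how large must the instances be?}

The natural upper bound is the class $\VF$ (also written $\mathrm{VP}_e$) of
polynomial families with polynomial-size formulas~\cite{Val79}. This bound is
known to be attained when the underlying structure has enough room. Ben-Or and
Cleve~\cite{BC92} attained it with algebraic branching programs of width three.
Flarup, Koiran, and Lyaudet~\cite{FKL07} attained it with permanents of
treewidth two, and Mengel~\cite{Men11} with constraint problems of bounded
treewidth. Acyclic constraints of unbounded arity are studied in~\cite{DM14}.

The difficult case is that of binary Boolean constraints. The instance is then
a forest, and only two numbers pass along each edge. For paths, the obstacle is
real: Allender and Wang~\cite{AW16} proved that branching programs of width two
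cannot compute $X_1X_2+X_3X_4+\cdots+X_{15}X_{16}$ at any length. The known
positive results on width two relax the notion of computation. Saha,
Saptharishi, and Saxena~\cite{SSS09} simulate depth-three circuits up to an
extra factor, which is a product of linear functions. Bringmann, Ikenmeyer, and
Zuiddam~\cite{BIZ18} simulate all formulas in the limit, in characteristic other
than~$2$. To our knowledge, exact computation with two states on trees has not
been considered before.

\subsection{Main Results}

We show that branching removes the need for both extra factors and limits. An
{\em $\FF$-instance} is an acyclic instance whose constraint functions either
belong to $\FF$ or are unary, where each entry of a unary constraint is a
complex number or an indeterminate. We write $\VACSP(\FF)$ for the class of
families $(\cnt(I_n))_{n\ge1}$ given by $\FF$-instances $I_n$ of size
polynomial in~$n$.

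\begin{theorem}\label{thm:dichotomy}
Let $\FF$ be a finite set of complex-valued Boolean constraint functions. If
$\FF\subseteq\ED$, then no $\FF$-instance has the value $X_1+X_2+X_3$.
Otherwise, every complex polynomial is the value of an $\FF$-instance, and
$\VACSP(\FF)=\VF$.
\end{theorem}

Thus $\ED$ is the exact boundary, unconditionally. The free use of $\XOR$ and
the case of implicative constraints, which are treated separately
in~\cite{Yam24}, make no difference here.

A tree of binary constraints can easily multiply two intermediate results, or
add a constant to one. The difficulty is to add two of them. Our main technical
result says that a single such operation, performed at the very end, is enough.
A {\em successor term} is an expression built from indeterminates and constants
by multiplication and by the operation $t\mapsto t+1$.

\begin{theorem}\label{thm:normal}
Let $R$ be a commutative ring. If a polynomial $P$ over $R$ has a formula of
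size $m\ge2$, then $P=F-G$ for two successor terms $F$ and $G$ of depth
$O(\log m)$ and size $m^{O(1)}$. The implied constants are absolute. If the
formula has no constants other than $0$, $1$, and $-1$, then $F$ and $G$ need no
constant other than~$0$.
\end{theorem}

In particular, every polynomial with integer coefficients is a difference of
two terms in the language of zero, successor, and multiplication. The closest
result known to us is Julia Robinson's definition of addition of positive
integers from successor and multiplication~\cite{Rob49}. It rests on the
identity
\[
(xz+1)(yz+1)-\bigl(z^2(xy+1)+1\bigr)=z\,(x+y-z).
\]
The factor $z$ does no harm in a definition, but it prevents exact computation.
The core of our proof is an identity with no such factor
(Lemma~\ref{lem:identity}).

The normal form also yields a very simple complete family. The {\em
independence polynomial} of a graph $H$ is
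$\Ind(H)=\sum_{S}\prod_{v\in S}X_v$, where $S$ ranges over the independent sets
of~$H$. Let $T_n$ be the complete binary tree of height $\lceil\log_2 n\rceil$.

\begin{theorem}\label{thm:ind}
Over every field of characteristic other than $2$, the family
$(\Ind(T_n))_{n\ge1}$ is $\VF$-complete under p-projections.
\end{theorem}

The independence polynomial of a path is computed by a branching program of
width two, so by~\cite{AW16} some polynomials are not projections of it. For
trees, maximum degree three is therefore the exact threshold.

Finally, Section~\ref{sec:sign} examines the role of signs. For integer
polynomials, the implication together with a single negative weight suffices,
and that weight cannot be avoided with binary constraints. We also show that
differences of two counts of satisfying assignments of acyclic 2CNF formulas
characterize nonuniform $\GapNC$.

\subsection{Conventions on Constants}

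We work in Valiant's nonuniform model~\cite{Val79}. Field constants cost
nothing, and we make no claim about the time needed to find them. All
equalities between polynomials are formal identities.

\section{Preparation: Notions and Notation}

\subsection{Constraints and Acyclic Instances}

We follow the notation of~\cite{Yam24}. A {\em constraint function} of arity
$k\ge1$ is a map $f:\{0,1\}^k\to\C$. Its {\em support} is the set on which it is
nonzero. A unary function is written $[f(0),f(1)]$. In particular,
$\Delta_0=[1,0]$, $\Delta_1=[0,1]$, and $u_0=[1,-1]$. A binary function is
identified with the matrix whose $(a,b)$ entry is $f(a,b)$. Thus
\[
\EQ_2=\mat1001,\quad \XOR=\mat0110,\quad \Imp=\mat1101,\quad
\OR_2=\mat0111,\quad \NAND_2=\mat1110 .
\]
The set $\ED$ consists of the functions that are products of unary functions
and copies of $\EQ_2$ and $\XOR$, applied to their own arguments.

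An {\em instance} $I$ consists of Boolean {\em variables} and a list of {\em
constraints}, each of which applies a constraint function to a tuple of
variables. Its {\em size} is the number of variables plus the number of
constraints. The {\em weight} of an assignment is the product of the values of
all constraints. The {\em value} $\cnt(I)$ is the sum of the weights of all
assignments. We reserve the word {\em indeterminate} for the symbols
$X_1,X_2,\ldots$ that may appear as entries of unary constraints.

The variable sets of the constraints form a hypergraph. The instance is {\em
acyclic} if this hypergraph can be emptied by repeatedly deleting a vertex that
lies in at most one hyperedge, or a hyperedge that is empty or contained in
another one.

\begin{fact}[\cite{BFMY83}]\label{fact:join}
An instance is acyclic if and only if it has a join tree. This is a tree whose
nodes are the constraints and in which the constraints containing any given
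variable form a connected set.
\end{fact}

\subsection{Formulas and Successor Terms}

A {\em formula} over a commutative ring $R$ (with unit) is a rooted tree whose
leaves are labeled by indeterminates or elements of $R$ and whose inner nodes
are binary additions or multiplications. It is {\em constant-free} if all its
constants lie in $\{0,1,-1\}$. A {\em successor term} has the same kinds of
leaves, but its inner nodes are binary multiplications or unary {\em successor}
nodes $t\mapsto t+1$. It is {\em pure} if it has no constant leaf other
than~$0$. The {\em size} of a formula or term is its number of nodes, and its
{\em depth} is its height. We use the same letter for a term and for the
polynomial it computes.

A polynomial $P$ is a {\em projection} of $Q$ if it results from $Q$ by
replacing each indeterminate by an indeterminate or a constant. A family
$(Q_n)\in\VF$ is {\em $\VF$-complete under p-projections} if, for every
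$(P_n)\in\VF$, there is a polynomially bounded function $p$ such that each $P_n$
is a projection of $Q_{p(n)}$.

We need Brent's depth reduction for formulas without division. Its proof is
valid over any commutative ring.

\begin{fact}[\cite{Bre74}]\label{fact:brent}
Every formula of size $m\ge2$ has an equivalent formula of depth $O(\log m)$
that uses no new constants other than $0$ and~$1$.
\end{fact}

\section{Computing with One Subtraction}

We prove Theorem~\ref{thm:normal} and then translate successor terms into
acyclic instances.

\subsection{The Key Identity}

Define the following polynomials in $\Z[x,y,z]$:
\begin{align*}
\lambda&=1+x(x+2)\,y, &
u&=1+x\Bigl(2+(2x+3)\bigl(1+(x+1)(x+2)\,y\bigr)\Bigr),\\
\mu&=1+(x+1)^2\,y, &
v&=1+(x+1)\Bigl(1+x\bigl(2+(x+1)(2x+3)\,y\bigr)\Bigr),
\end{align*}
and
\[
A=\lambda\Bigl(1+(x+1)^2\bigl(1+(x+1)(1+uz)\bigr)\Bigr),\qquad
B=2+\mu\Bigl(1+x(x+2)^2(1+vz)\Bigr).
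\]
In every addition displayed here, one summand is $1$, $2$, or $3$. The
coefficient in $2x$ is the second successor of $0$. Hence these expressions are
pure successor terms.

\begin{lemma}\label{lem:identity}
In $\Z[x,y,z]$, we have $A-B=x-y+z$.
\end{lemma}

\begin{proof}
Put $r=(x+1)^2$, $s=x(x+2)$, and $w=2x+3$. Then $r-s=1$, $\lambda=1+sy$, and
$\mu=1+ry$. Consequently,
\begin{equation}\label{eq:bezout}
\lambda-\mu=-y\qquad\text{and}\qquad \lambda r-\mu s=1 .
\end{equation}
We next claim that
\begin{equation}\label{eq:uv}
(x+1)\,u=1+\mu sw\qquad\text{and}\qquad (x+2)\,v=1+\lambda rw .
\end{equation}
All four sides have degree one in $y$, and in each of them the coefficient of
$y$ is $rsw$. At $y=0$, the two equations read
\begin{align*}
(x+1)(2x^2+5x+1)&=2x^3+7x^2+6x+1=1+sw,\\
(x+2)(2x^2+3x+2)&=2x^3+7x^2+8x+4=1+rw .
\end{align*}
This proves~\eqref{eq:uv}. Expanding $A$ and $B$ and using~\eqref{eq:uv}, we
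obtain
\begin{align*}
A&=\lambda+\lambda r\,(x+2)+\lambda r\,(1+\mu sw)\,z,\\
B&=2+\mu+\mu s\,(x+2)+\mu s\,(1+\lambda rw)\,z .
\end{align*}
The two summands $\lambda\mu rswz$ cancel in the difference.
By~\eqref{eq:bezout},
\[
A-B=(\lambda-\mu)-2+(\lambda r-\mu s)(x+2+z)=x-y+z .\qedhere
\]
\end{proof}

The identity can be understood as follows. By~\eqref{eq:bezout}, the pair
$(\lambda,\mu)$ has difference $-y$, and adding $\lambda rq$ and $\mu sq$ to its
members raises the difference by any desired $q$. However, Horner's rule must be
able to absorb these additions. It can absorb $q=x+2$, at the price of one more
factor $x+1$ on the left and one more factor $x+2$ on the right. To absorb $z$
as well, we need two multipliers that differ by $1$ and are divisible by
$\lambda r(x+1)$ and $\mu s(x+2)$, respectively. Equation~\eqref{eq:uv} supplies
them, with cofactors $u$ and $v$ that are again successor terms.

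\subsection{The Normal Form}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We say that a pair $(f,g)$ of successor terms {\em represents} $f-g$. For a
further successor term $h$, define
\[
(f,g)\oplus h=\bigl(A(f,g,h),\,B(f,g,h)\bigr),\qquad
(f,g)\ominus h=\bigl(B(g,f,h),\,A(g,f,h)\bigr).
\]
These are again pairs of successor terms. Lemma~\ref{lem:identity} is an
identity over $\Z$, so it remains true after substituting polynomials over $R$.
Hence the two pairs represent $f-g+h$ and $f-g-h$, respectively. Let $c$ be the
larger of the depths of $A$ and $B$. Each operation increases the largest depth
involved by at most~$c$.

By Fact~\ref{fact:brent}, $P$ has a formula of depth $d=O(\log m)$, which is
constant-free if the given formula is. We assign a representing pair to each of
its nodes. The constants $1$ and $-1$ receive the pure pairs $(0+1,\,0)$ and
$(0,\,0+1)$. Any other leaf $\ell$ receives $(\ell,0)$. Suppose that the two
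children of a node have received $(f,g)$ and $(f',g')$. An addition node
receives
\[
\bigl((f,g)\oplus f'\bigr)\ominus g',
\]
which represents $(f-g)+(f'-g')$. A multiplication node receives
\[
\bigl((ff',\,fg')\ominus gf'\bigr)\oplus gg',
\]
which represents $ff'-fg'-gf'+gg'=(f-g)(f'-g')$.

Each level of the formula adds at most $2c+1$ to the depth. The pair $(F,G)$ at
the root therefore has depth at most $(2c+1)d+1=O(\log m)$. Since every node has
at most two children, $F$ and $G$ have size $m^{O(1)}$. The construction
introduces no constant leaf other than~$0$, so $F$ and $G$ are pure in the
constant-free case.
\end{proof}

The same replacement can be applied gate by gate to an arithmetic circuit. It
adds a bounded number of gates per gate, so circuits admit the normal form with
only a linear increase in size.

The final subtraction cannot be dropped. Over a field, consider a smallest
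successor term whose value has the form $a(X_1+X_2)+b$ with $a\neq0$. It is not
a leaf. If its root is a successor node, the child has a value of the same form.
If its root is a product, one factor is constant and the other has the same
form. Both cases contradict minimality.

\subsection{From Successor Terms to Implication Trees}

\begin{lemma}\label{lem:tree}
For every successor term $t$, there is an instance $I_t$ with a distinguished
variable $\rho$ and the following properties.
\begin{enumerate}
\item The binary constraints of $I_t$ are copies of $\Imp$ and form a tree.
There is one unary constraint $[\ell,1]$ for each leaf $\ell$ of $t$, and there
are no other constraints. The size of $I_t$ is at most twice that of~$t$.
\item The assignments with $\rho=0$ have total weight $t$, and those with
$\rho=1$ have total weight~$1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$. For a leaf $\ell$, take a single variable with the
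constraint $[\ell,1]$. For a product, take disjoint instances for the two
factors and identify their distinguished variables. For $t=t'+1$, let $\rho'$ be
the distinguished variable of $I_{t'}$, and add a new variable $\rho$ with the
constraint $\Imp(\rho,\rho')$. If $\rho=0$, then $\rho'$ is unrestricted, and
the total weight is $t'+1$. If $\rho=1$, then $\rho'=1$ is forced, and the total
weight is~$1$.
\end{proof}

\begin{proposition}\label{prop:implies}
Every complex polynomial $P$ with a formula of size $m\geq2$ is the value of an
$\{\Imp\}$-instance of size $m^{O(1)}$ whose binary constraints form a tree. If
the formula is constant-free, then one unary constraint is $u_0$, and all the
others have the form $[X_i,1]$, $[1,X_i]$, $\Delta_0$, or $\Delta_1$.
\end{proposition}

\begin{proof}
Write $P=F-G$ as in Theorem~\ref{thm:normal}. Obtain $I_G^*$ from $I_G$ by
reversing every implication and exchanging the two entries of every unary
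constraint. This amounts to negating all variables. Hence, in $I_G^*$, the total
weight is $1$ for $\rho=0$ and $G$ for $\rho=1$. Identify the distinguished
variables of $I_F$ and $I_G^*$, and place $u_0$ on the resulting variable. The
value of this instance is $F\cdot1-1\cdot G=P$. In the constant-free case, each
leaf of $F$ and $G$ is an indeterminate or $0$, which gives the stated list.
\end{proof}

\section{The Expressive Power of Acyclic Instances}

\subsection{Supporting Results}

We begin with the upper bound. It is a standard separator argument
(compare~\cite{FKL07,Men11}), and it works over any commutative ring.

\begin{lemma}\label{lem:upper}
Fix $k\ge1$. If $I$ is an acyclic instance whose constraints have arity at most
$k$, then $\cnt(I)$ has a formula of size polynomial in the size of $I$. Each
leaf of this formula is $1$ or an entry of a constraint of~$I$.
\end{lemma}

\begin{proof}
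A variable that occurs in no constraint contributes a factor $1+1$, so assume
that there is none. Take a join tree (Fact~\ref{fact:join}). Consider a subtree
with $m$ nodes, and fix the values of some of its variables. We claim that the
sum, over its remaining variables, of the product of its constraints has a
formula with at most $2^km^{k+1}$ leaves.

Choose a node $C$ whose removal leaves components of sizes $m_j\le m/2$. Sum
over the at most $2^k$ assignments to the unfixed variables of $C$. Two
different components share only variables of $C$. Hence each summand is an entry
of $C$ times one sum of the same kind for each component. By induction, the
number of leaves is at most
\[
2^k\Bigl(1+\sum_j2^km_j^{k+1}\Bigr)\le 2^k\bigl(1+m^k(m-1)\bigr)\le 2^km^{k+1}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ED}
If $\FF\subseteq\ED$, then no $\FF$-instance has the value $X_1+X_2+X_3$.
\end{lemma}

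\begin{proof}
Replace each constraint from $\FF$ by its factors, which are unary functions,
$\EQ_2$, and $\XOR$. The value is a product over the connected components of the
graph of binary factors. In each component, at most two assignments satisfy all
binary factors, and the weight of each is a constant times a monomial. The value
is thus a product of polynomials with at most two terms each. But $X_1+X_2+X_3$
is irreducible and has three terms.
\end{proof}

We next show that every constraint outside $\ED$ can simulate the implication.
Reductions of this kind are familiar from~\cite{CLX14,Yam12,Yam24}. We give a
direct proof, because our gadgets must remain acyclic when they are inserted
into a tree.

A {\em link} of $f$ is one copy of $f$ on distinct variables, together with any
constant unary constraints on them. Two of its variables are designated as the
left and right {\em terminals}. A {\em chain} is a nonempty sequence of links in
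which the right terminal of each link is the left terminal of the next, and no
other variables are shared. The {\em matrix} of a link or chain has, in position
$(a,b)$, the total weight of the assignments that give the values $a$ and $b$ to
its two outer terminals.

Let $\MM(f)$ be the set of matrices of chains of $f$. This set is closed under
products (concatenate two chains) and under transposition (reverse a chain). It
is also closed under multiplication by a constant diagonal matrix on either side
(add a unary constraint to an outer terminal).

\begin{lemma}\label{lem:link}
If $f\notin\ED$, then $\MM(f)$ contains an invertible matrix with at most one
zero entry.
\end{lemma}

\begin{proof}
The function $f$ is not identically zero. Call two coordinates $i$ and $j$ {\em
tied} if $x_i+x_j$ is constant modulo $2$ on the support of $f$. This is an
equivalence relation. Renumber the coordinates so that $1,\ldots,n$ represent its
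classes, and let $h(x_1,\ldots,x_n)$ be the sum of $f$ over the other
coordinates.

On the support of $f$, each other coordinate is determined by its
representative. Hence $f$ is the product of $h$ and copies of $\EQ_2$ and
$\XOR$, and the support of $h$ is the projection of that of $f$. It follows that
no two coordinates of $h$ are tied. Since $f\notin\ED$, it also follows that $h$
is not a product of unary functions. In particular, $n\ge2$.

Consider the nonzero polynomial
$g(w)=\sum_{x\in\{0,1\}^n}h(x)\,w_1^{x_1}\cdots w_n^{x_n}$. For $i\ne j$, write
\[
g=m_{00}+m_{10}w_i+m_{01}w_j+m_{11}w_iw_j,
\]
where the polynomials $m_{ab}$ involve neither $w_i$ nor $w_j$. A direct
expansion gives
\[
\delta_{ij}:=m_{00}m_{11}-m_{01}m_{10}
=g\,\partial_i\partial_jg-\partial_ig\,\partial_jg .
\]
Suppose that every $\delta_{ij}$ is the zero polynomial, and choose a point $p$
with $g(p)\neq0$. Near $p$, we have $\partial_i\partial_j\log g=0$ for all
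$i\ne j$, so $\log g$ is a sum of functions of one coordinate each. Therefore
\[
g(w)=g(p)^{1-n}\prod_{i=1}^n g(p_1,\ldots,p_{i-1},w_i,p_{i+1},\ldots,p_n)
\]
holds near $p$, and hence identically. Comparing coefficients shows that $h$ is
a product of unary functions, which is a contradiction.

Fix $i\neq j$ with $\delta_{ij}\ne0$. As $i$ and $j$ are not tied, one of
$m_{00},m_{11}$ is a nonzero polynomial, and so is one of $m_{01},m_{10}$. Choose
complex numbers $w_l$, for $l\le n$ and $l\ne i,j$, at which these two
polynomials and $\delta_{ij}$ are all nonzero. The link with terminals $x_i,x_j$
and the constraint $[1,w_l]$ on each such $x_l$ has the matrix $(m_{ab}(w))$.
This matrix is invertible, and it is neither diagonal nor antidiagonal. Thus it
has at most one zero entry.
\end{proof}

\begin{lemma}\label{lem:implies}
If $f\notin\ED$, then $\Imp\in\MM(f)$.
\end{lemma}

\begin{proof}
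First suppose that $\MM(f)$ contains a matrix with exactly one zero entry.
Scaling rows and columns makes its other entries equal to $1$. We thus obtain
$\Imp$, its transpose, $\OR_2$, or $\NAND_2$. The first two cases are immediate.
In the other two, the matrix equations
\[
\NAND_2\cdot\diag(1,-1)\cdot\NAND_2=\OR_2,\qquad
\OR_2\cdot\diag(-1,1)\cdot\OR_2=\NAND_2
\]
show that both $\OR_2$ and $\NAND_2$ lie in $\MM(f)$. So does
$\NAND_2\cdot\OR_2=\mat1201$, which scales to $\Imp$.

By Lemma~\ref{lem:link}, the remaining case is that of an invertible matrix with
no zero entry. It scales to $E_\gamma=\mat111\gamma$ with $\gamma\ne0,1$. If
$\gamma\ne-1$, then
\[
E_\gamma\cdot\diag(1,-1)\cdot E_\gamma=\mat{0}{1-\gamma}{1-\gamma}{1-\gamma^2}
\]
has exactly one zero entry, and the first case applies. If $\gamma=-1$, then
$E_{-1}\cdot\diag(1,2)\cdot E_{-1}=\mat{3}{-1}{-1}{3}$ scales to $E_9$, which
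we have just treated.
\end{proof}

\subsection{Classification of Finite Constraint Sets}

We can now prove the first main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The case $\FF\subseteq\ED$ is Lemma~\ref{lem:ED}. Otherwise, choose
$f\in\FF\setminus\ED$. By Lemma~\ref{lem:implies}, we can fix a chain of $f$
whose matrix is $\Imp$.

Let $P$ have a formula of size $m\ge2$, and take the instance given by
Proposition~\ref{prop:implies}. Replace each constraint $\Imp(a,b)$ by a copy of
the chain with outer terminals $a$ and $b$, all its other variables being new.
This preserves the value, and it multiplies the size by at most a constant that
depends only on~$f$.

The new instance is acyclic. To see this, first delete the unary hyperedges that
are contained in other hyperedges. Then delete the nonterminal variables of all
links, each of which now lies in a single hyperedge. What remains is a
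subdivision of the original tree, and it can be emptied leaf by leaf.

Hence $P$ is the value of an $\FF$-instance of size polynomial in $m$. Every
polynomial has a formula, so every polynomial occurs, and
$\VF\subseteq\VACSP(\FF)$. Since $\FF$ is finite, Lemma~\ref{lem:upper} gives the
reverse inclusion.
\end{proof}

Finiteness of $\FF$ was used only for the reverse inclusion.

\subsection{Independent Sets of Binary Trees}

In the independence polynomial, the binary constraint is fixed, the degree is at
most three, and each vertex carries a single weight. We show that these
restrictions cost nothing.

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
The polynomial $\Ind(T_n)$ is the value of the acyclic instance with $\NAND_2$
on each edge and $[1,X_v]$ on each vertex $v$. The family therefore belongs to
$\VF$ by Lemma~\ref{lem:upper}.

For hardness, consider rooted trees with at most two children per vertex, in
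which each vertex is weighted by a constant or an indeterminate. For such a tree
$T$ with root $\rho$, let
\[
\nu(T)=\bigl(\Ind(T),\ \Ind(T-\rho)\bigr)^{\mathsf T},
\]
evaluated at these weights. If $\rho$ has weight $a$ and its children are the
roots of the subtrees $U_j$, then
\[
\nu(T)=M_a\cdot\bigodot_j\nu(U_j),\qquad\text{where } M_a=\mat1a10 .
\]
Here $\odot$ is the entrywise product, and the empty product is
$(1,1)^{\mathsf T}$. Call a nonempty product of matrices $M_a$ a {\em word}.
Given a word $W$ and at most two trees $U_j$, we can hang these trees below a new
path, with one vertex for each letter of $W$. The result is a tree with the
vector $W\cdot\bigodot_j\nu(U_j)$.

We now exhibit the words that we need. Put $N=M_{-1}$ and $D_a=\diag(1,a)$. A
calculation gives $N^3=-\mathrm{Id}$, $M_a=M_1D_a$, and $NM_1^2=\mat1021$. The
first equation shows that $\mathrm{Id}=N^6$ is a word. The second gives
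$M_1=ND_{-1}$, and therefore $N^5M_a=D_{-1}D_a$. Thus
\[
D_a=N^5M_1N^5M_a
\]
is a word for every constant or indeterminate $a$. Since $2$ is invertible, the
following matrices are words as well:
\[
L:=\mat1011=D_{1/2}\,NM_1^2\,D_2,\qquad
J:=\mat0110=M_1D_{-1}LD_{-1}.
\]
All of these words have bounded length.

By induction, every successor term $t$ of depth $d$ has a tree of height
$O(d+1)$ with the vector $(1,t)^{\mathsf T}$. For a leaf $\ell$, apply $D_\ell$ to
the empty product. For a product, apply $N^6$ to the two trees of the factors.
For a successor, apply $L$ to the tree of the child.

Let $P$ have a formula of size $m\ge 2$, and write $P=F-G$ by
Theorem~\ref{thm:normal}. Applying $J$ to the tree of $F$ gives the vector
$(F,1)^{\mathsf T}$. Hang this tree and the tree of $G$ below a new root of weight
$-1$. The resulting tree has height $O(\log m)$, and its independence polynomial
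is $F\cdot1-1\cdot G=P$. It is an induced subgraph of $T_n$ for some
$n=m^{O(1)}$. Giving weight $0$ to all other vertices of $T_n$ exhibits $P$ as a
projection of $\Ind(T_n)$.
\end{proof}

\subsection{Negative Weights and Acyclic 2CNF Formulas}\label{sec:sign}

Every integer polynomial has a constant-free formula. By
Proposition~\ref{prop:implies}, it is therefore the value of an
$\{\Imp\}$-instance in which exactly one entry of one constraint is a negative
number. With binary constraints, one such entry is necessary in general. The
proof uses the well-known closure of binary Boolean relations under majority.

\begin{proposition}\label{prop:positive}
Suppose that all constraints of $I$ have arity at most two, that indeterminates
occur only in unary constraints, and that all constants are nonnegative reals.
Then $\cnt(I)\ne X_1+X_2+X_3$.
\end{proposition}

\begin{proof}
Assume that equality holds. There is no cancellation, so there are assignments
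$\sigma_1,\sigma_2,\sigma_3$ whose weights are positive multiples of
$X_1,X_2,X_3$, respectively. Let $\sigma$ be their variable-wise majority.

On any two variables, $\sigma$ agrees with at least one $\sigma_i$. Hence no
constraint vanishes at $\sigma$. On any one variable, $\sigma$ agrees with at
least two of the $\sigma_i$, whose weights have no indeterminate in common. Hence
no unary constraint contributes an indeterminate at $\sigma$. The weight of
$\sigma$ is thus a positive constant, whereas $X_1+X_2+X_3$ has no constant term.
\end{proof}

Our last result concerns $\#\mathrm{Acyc\mbox{-}2SAT}$, the problem of counting
the satisfying assignments of an acyclic 2CNF formula, which was singled out
in~\cite{Yam24}. A family of functions $g_n:\{0,1\}^n\to\Z$ belongs to {\em
nonuniform $\GapNC$} if there are constant-free formulas over $\Z$, of size
polynomial in $n$, that agree with $g_n$ on $\{0,1\}^n$ (see~\cite{CMTV98} for
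this class).

A {\em template} is an acyclic 2CNF formula $\varphi$ in which some unit clauses
are labeled by positions in $\{1,\ldots,n\}$. For $w\in\{0,1\}^n$, delete each
clause whose label $i$ satisfies $w_i=1$, and keep all variables. We write
$\#\varphi[w]$ for the number of satisfying assignments of the result.

\begin{corollary}\label{cor:gap}
A family $(g_n)$ belongs to nonuniform $\GapNC$ if and only if there are
templates $\varphi_n$ and $\psi_n$ of polynomial size such that
$g_n(w)=\#\varphi_n[w]-\#\psi_n[w]$ for all $w\in\{0,1\}^n$. All clauses with two
literals can be taken to be implications.
\end{corollary}

\begin{proof}
Given a constant-free formula for $g_n$, take pure successor terms $F$ and $G$ as
in Theorem~\ref{thm:normal}, and form the instances $I_F$ and $I_G$ of
Lemma~\ref{lem:tree}. The constraint $[0,1]$ is a positive unit clause. The
constraint $[w_i,1]$ is a positive unit clause if $w_i=0$, and it imposes nothing
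if $w_i=1$. So $I_F$ and $I_G$ are templates, and their counts are $F(w)+1$ and
$G(w)+1$. The difference is $g_n(w)$.

Conversely, a unit clause with label $i$ is the constraint $[X_i,1]$ or $[1,X_i]$
evaluated at $X_i=w_i$. Every other clause is a $\{0,1\}$-valued constraint of
arity at most two. Lemma~\ref{lem:upper} gives constant-free formulas of
polynomial size for both counts, and hence for their difference.
\end{proof}

\section{Concluding Remarks}

For finite Boolean constraint sets with free unary weights, acyclic instances
either miss the sum of three indeterminates or have the full power of arithmetic
formulas. The passage from paths to trees is what makes this possible with two
states, and it comes down to the single identity of Lemma~\ref{lem:identity}. We
close with some questions that our methods leave open.

\begin{enumerate}
\item How much branching is needed? Paths are not universal, whereas our trees
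have logarithmic height. Is the independence polynomial universal on some class
of trees of bounded pathwidth?

\item We have not tried to optimize the exponent in Theorem~\ref{thm:normal}. How
large must two successor terms be if their difference is $X_1+\cdots+X_n$?

\item Theorem~\ref{thm:normal} and the construction in
Proposition~\ref{prop:implies} work over every commutative ring, but our proof of
Theorem~\ref{thm:ind} divides by $2$. Does that theorem hold over the field with
two elements?

\item Proposition~\ref{prop:positive} shows that the dichotomy fails for
nonnegative weights. What is the classification in that case?
\end{enumerate}

\end{document}
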